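# Learning What Others Observe without a Communication Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of cooperating agents in an unknown, deterministic, partially observable domain. They act in synchronous steps under a protocol agreed in advance, and the domain is restarted at scheduled times. Each agent sees only its own actions and observations, and there is no channel between them. We show that an agent can learn what another observes exactly when a chain of influence leads from that agent to it.

Our main result concerns speed. Suppose that there are $k$ joint actions, at most $N$ states and a fixed number of agents. We give one deterministic protocol that, whenever the unknown influence graph is strongly connected, makes the observable behaviour of the domain common knowledge within $k^N\mathrm{poly}(k,N)$ steps. Up to the polynomial factor, that many steps are needed in the worst case even with free communication. For arbitrary influence graphs $k^{2N}\mathrm{poly}(k,N)$ steps suffice to learn all that is learnable, and for suitable action sets the exponent really does almost double. The protocol uses the isolation lemma to let agents cooperate in experiments that none of them knows in full.

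## 1 Introduction

This paper is about *team learning*, in which several agents try to find out how a domain responds to their actions and what each of them observes. We first describe the task and the results informally.

Picture two people in different rooms of an unfamiliar house, each in front of some unlabelled controls and lamps. They agreed on a plan before entering, but they cannot see or hear one another. Could one of them ever find out what the other's lamps show? Her only hope is that he signals to her through the wiring. This seems circular. To signal efficiently he must know the wiring. To learn the wiring efficiently they must run joint experiments chosen in the light of earlier ones, and for that they seem to need signals.

Bolander, Gierasimczuk and Occhipinti Liberman [6] showed how a single agent can learn a deterministic, partially observable domain up to behavioural equivalence, using traces from its initial state. They name learning what other agents observe as the ultimate aim of their programme, and point to missing cooperation and imperfect communication as the difficult cases. We solve the problem for synchronous, cooperating agents with no channel at all.

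Let $N$ bound the number of states and let $k$ be the number of joint actions. Say that $j$ *influences* $i$ if the actions of $j$ can make a difference to what $i$ observes. The agents do not know this relation in advance. We prove the following.

1. Agent $i$ can learn the observable behaviour of exactly those agents from which a path of influence leads to $i$. One protocol achieves this on all domains in $k^{2N}\mathrm{poly}(k,N)$ steps (Proposition 1 and Theorem 1).
2. If influence may be one-way, $k\ge 8$, and some agent has two actions, then $((k-2)(k-4)/8)^{N-3}$ steps are necessary in the worst case (Theorem 2).
3. **If the influence graph is strongly connected, then for a fixed number of agents $k^N\mathrm{poly}(k,N)$ steps make everyone's observable behaviour common knowledge** (Theorem 3 and Corollary 1). A team with free communication needs $k^{N-2}-1$ steps in the worst case (Proposition 2).
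4. If every state can be reached from every other, the first result holds without restarts, up to the choice of initial state (Theorem 4).

The third result is the main one. An experiment consists of a word that reaches a state and a word that tests it. Each may have length close to $N$, so blind enumeration costs about $k^{2N}$. An agent for whom tests of length $\ell$ are insufficient has already told more than $\ell$ states apart, and can use them to avoid guessing $\ell$ letters of the first word. An agent for whom such tests suffice can hear everyone who influences it, and can borrow their discoveries. The remaining obstacle is that different agents discover different states, and know only their own part of the words leading there. We arrange that all these private discoveries are pieces of a single tree.

Section 2 defines domains and protocols, and Section 3 establishes the limit of what can be learned. Section 4 attains that limit, and Section 5 proves the lower bounds. Section 6 contains the main theorem. Section 7 removes restarts. Sections 8 and 9 discuss related and future work.

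## 2 Multi-agent domains and protocols

Fix agents $1,\dots,m$, with $m\ge2$. Agent $i$ has a finite action set $A_i$ with at least two elements. Its first action is called the *default*, although nothing is assumed about its effect. Put
$$A=A_1\times\dots\times A_m,\qquad k=|A|,\qquad \kappa=\textstyle\sum_i|A_i|.$$
Thus $m\le\kappa\le k\le\kappa^m$. For $u\in A^*$, the word $u_i\in A_i^*$ is the *component* of agent $i$. For $a\in A$, we write $a^j$ for $a$ with the action of $j$ replaced by its default.

Fix a finite set $P$ of at least two propositional symbols. Put $N=2^{|P|}$ and $\Omega=2^P\times2^P$.

**Definition 1.** A *domain* is a tuple $\mathcal D=((S,A,T,s_0),\Omega,(Obs_i)_{i\le m})$, where

- $S\subseteq2^P$ is a set of states and $s_0\in S$ is the initial state;
- $T:S\times A\to S$ is a transition function under which all states are reachable from $s_0$;
- $Obs_i:S\to\Omega$ gives the propositions that $i$ observes to be true and those it observes to be false. These observations are truthful.

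These are the domains of [6], with joint actions and one observation function per agent. Our upper bounds use only $|S|\le N$ and $|\Omega|\le N^2$.

We write $s\cdot u$ for the state reached from $s$ by the word $u$. The *behaviour* of agent $i$ is the function
$$\beta_i^{\mathcal D}(u)=Obs_i(s_0\cdot u).$$
Equality of behaviours is the trace equivalence of [6], applied to the observations of $i$. The *joint behaviour* is $(\beta_1,\dots,\beta_m)$.

**Definition 2.** The *trace* of an agent is the sequence of its own actions and observations so far. A *protocol* consists of a fixed set of times at which the domain is returned to $s_0$, and a deterministic rule for each agent. From the agent's trace, the rule selects its next action and decides whether to produce an output. Each agent outputs at most once and keeps acting afterwards. The protocol may depend on $P$ and the action sets, but not on the domain.

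Since restarts are scheduled, they carry no information. Given a protocol, write $\mathcal D\sim_i^t\mathcal D'$ if agent $i$ has the same trace in both domains after $t$ steps. A property of domains is *known* to $i$ if it holds throughout the $\sim_i^t$-class of the real domain. It is *common knowledge* if it holds in every domain linked to the real one by a chain of these relations.

We represent behaviours by *machines*, that is, deterministic Moore automata with input alphabet $A$. A machine maps a word to the output of the state it reaches. Write $q\equiv^h q'$ if two states give equal outputs on all words of length at most $h$. They are *equivalent* if this holds for all $h$.

**Lemma 1** (Moore [14]). *If $\equiv^h$ and $\equiv^{h+1}$ differ, then $\equiv^{h+1}$ has at least $h+2$ classes. Inequivalent states of an $n$-state machine are separated by a word of length less than $n$.*

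*Proof.* We have $q\equiv^{h+1}q'$ iff $q\equiv^0q'$ and $q\cdot a\equiv^hq'\cdot a$ for all $a$. So once two consecutive relations coincide, all later ones do. Until then, each step adds a class. ∎

## 3 What a team can learn

### 3.1 Influence and behavioural equivalence

**Definition 3.** For $j\ne i$, agent $j$ *influences* $i$, written $j\to i$, if $\beta_i(u)\neq\beta_i(u')$ for two equally long words that differ only in the component of $j$. The *cone* $I(i)$ consists of $i$ and all agents with a directed path to $i$. A domain is *reciprocal* if its influence graph is strongly connected.

We write $\mathcal D\approx_i\mathcal D'$ if $\beta_l^{\mathcal D}=\beta_l^{\mathcal D'}$ for every $l$ in the cone of $i$ in $\mathcal D$.

The edges into $l$ are determined by $\beta_l$. Hence $\mathcal D\approx_i\mathcal D'$ implies that $i$ has the same cone in both domains, and $\approx_i$ is an equivalence relation.

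**Example 1.** Agent 1 can wait or flip a switch, and observes its position. The switch controls a lamp that agent 2 observes. Agent 2 can wait or knock, and knocking makes a proposition $n$ true for one step. If nobody observes $n$, the only edge is $1\to2$. We will see that agent 2 can then learn what agent 1 observes, while agent 1 can never discover that anyone sees the lamp. If agent 1 observes $n$, the domain is reciprocal.

**Lemma 2.**

*(a) For $j\ne i$, we have $j\to i$ iff there are $s\in S$, $a\in A$ and $v\in A^*$ with $Obs_i(s\cdot av)\ne Obs_i(s\cdot a^jv)$.*

*(b) If $u$ and $u'$ have the same components for all agents in $I(i)$, then $\beta_l(u)=\beta_l(u')$ for all $l\in I(i)$.*

*Proof.* (a) Given such a triple, prefix both words by a word reaching $s$. If there is no such triple, the actions of $j$ in any word can be replaced by defaults, one at a time, without changing $\beta_i$. This turns any two words that differ only in the component of $j$ into the same word.

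(b) Change the components of the agents outside $I(i)$, one agent at a time. None of them influences a member of $I(i)$. ∎

**Proposition 1.** *If $\mathcal D\approx_i\mathcal D'$, then $\mathcal D\sim_i^t\mathcal D'$ for every protocol and every $t$. In particular, if $j\notin I(i)$, then $i$ never knows $\beta_j$.*

*Proof.* We show by induction on $t$ that each member of $I(i)$ has the same trace in both domains. If this holds so far, the members choose the same actions. The joint words $u,u'$ played since the last restart therefore agree on $I(i)$. For $l\in I(i)$, Lemma 2(b) gives
$$\beta_l^{\mathcal D}(u)=\beta_l^{\mathcal D}(u')=\beta_l^{\mathcal D'}(u'),$$
so the next observations agree too.

If $j\notin I(i)$, we may let $j$ observe everything, or nothing, without leaving the $\approx_i$-class. These two choices give different behaviours $\beta_j$. ∎

### 3.2 Behavioural correctness

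Proposition 1 identifies the most that we can ask of a protocol.

**Definition 4.** A protocol is *behaviourally correct* on $\mathcal D$ if every agent $i$ outputs its cone and a machine for $\beta_l$ for each $l\in I(i)$. Its *cost* on $\mathcal D$ is the number of steps until the last output.

From such an output, an agent can list all the domains in its $\approx_i$-class. This class is the team counterpart of the implicit domain knowledge of [6].

## 4 A behaviourally correct protocol

### 4.1 Sweeps and signals

An *episode* is a restart followed by $2N$ steps. Shorter words are played by padding them with defaults. The next definition allows an experiment to have a public name although nobody knows its full content.

**Definition 5.** A *repertoire* has a public and a private part.

- The public part is a finite ordered set $\Sigma$ of *slots*. Each slot $\sigma$ has a length $L(\sigma)<N$, and some slot has length $0$.
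- Privately, each agent $i$ chooses a word $u_{\sigma,i}\in A_i^{L(\sigma)}$ for each slot.

These components form a joint word $u_\sigma$, and we put $s_\sigma=s_0\cdot u_\sigma$. The repertoire is *covering* if every state is $s_\sigma$ for some $\sigma$.

For $0\le\ell<N$, a *sweep of depth $\ell$* plays $u_\sigma v$ for all $\sigma\in\Sigma$ and $v\in A^{\ell+1}$, one episode each, in a fixed order. It gives agent $i$ the *table*
$$f_i(\sigma,v)=Obs_i(s_\sigma\cdot v),\qquad |v|\le\ell+1 .$$

Say that $i$ *hears* $j\ne i$ if $f_i(\sigma,av)\ne f_i(\sigma,a^jv)$ for some $\sigma$, $a$ and $|v|\le\ell$. An agent can tell from its table whom it hears. By Lemma 2(a), if $i$ hears $j$ then $j\to i$.

**Lemma 3.** *Suppose that a sweep has been made with any repertoire, and that each agent has a report of at most $b$ bits, where $b$ is public. There is an* exchange, *lasting as long as $O(m^3b)$ sweeps, after which each agent holds exactly its own report and the reports of the agents it hears directly or through a chain of others. All these reports are received without error.*

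*Proof.* To let $j$ send one bit, the team repeats the sweep. For the bit $0$, nothing is changed. For the bit $1$, agent $j$ plays its default in step $L(\sigma)+1$ of every episode. In the second case, agent $i$ records $f_i(\sigma,a^jv)$ where it formerly recorded $f_i(\sigma,av)$. So if $i$ hears $j$, its new table differs from the old one exactly when the bit is $1$. Agents ignore those whom they do not hear.

The exchange has $m-1$ passes. In each pass the agents take turns sending all the reports they hold, labelled by author and padded to a public length of $O(mb)$ bits. ∎

### 4.2 From tables to machines

The *short row* of a slot $\sigma$ is $(f_i(\sigma,v))_{|v|\le\ell}$, and its *long row* is $(f_i(\sigma,v))_{|v|\le\ell+1}$. Rows depend only on $s_\sigma$, so there are at most $N$ of each kind. Agent $i$ is *settled* if its table is consistent and closed in the sense of Angluin [3]:

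- slots with equal short rows have equal long rows;
- for all $\sigma$ and $a$, the tuple $(f_i(\sigma,av))_{|v|\le\ell}$ is the short row of some slot.

A settled agent forms a machine $M_i$ whose states are the short rows. The initial state is the row of a slot of length $0$. The output of a row is its entry at the empty word $\varepsilon$. The $a$-successor of the row of $\sigma$ is the tuple in the second condition, and the first condition makes this well defined.

**Lemma 4.** *Suppose that the repertoire is covering.*

*(a) If $i$ is settled, then $M_i$ computes $\beta_i$, and $i$ hears every agent that influences it.*

*(b) If $i$ is not settled, its table has at least $\ell+2$ distinct long rows.*

*Proof.* Put $\rho(s)=(Obs_i(s\cdot v))_{|v|\le\ell}$. By covering, the short rows are exactly the tuples $\rho(s)$ for $s\in S$. In particular, the second condition always holds.

(a) The machine $M_i$ moves from $\rho(s)$ to $\rho(s\cdot a)$ on input $a$. So it computes $\beta_i$, and states with equal short rows give $i$ equal observations after every word. If $j\to i$, take the triple of Lemma 2(a). Then $\rho(s\cdot a)\ne\rho(s\cdot a^j)$. Since $s=s_\sigma$ for some slot, $i$ hears $j$.

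(b) The first condition fails, so $\equiv^\ell$ and $\equiv^{\ell+1}$ differ in the machine $(S,T,s_0,Obs_i)$. Apply Lemma 1 and covering. ∎

**Theorem 1.** *There is a protocol that is behaviourally correct on every domain and has cost $k^{2N}(kN)^{O(1)}$.*

*Proof.* Use one slot for each joint word of length less than $N$, with every agent playing its component of that word. This repertoire is covering. A sweep of depth $N-1$ has fewer than $k^{2N}$ episodes. No table has $N+1$ long rows, so all agents are settled by Lemma 4(b).

The agents now exchange the machines $M_i$, each of which takes $O(kN\log N)$ bits. By Lemma 4(a), these machines are correct and hearing coincides with influence. So each agent obtains exactly the machines of its cone. ∎

At the end of this protocol, $\sim_i^t$ equals $\approx_i$ for every $i$. One inclusion is Proposition 1, and the other holds because the trace determines the output. Thus a single protocol gives all agents, at once, the finest relations that any protocol can give them.

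## 5 Lower bounds on the cost

In this section an observer sees a proposition $p$ in one distinguished state and sees nothing elsewhere. States are identified with valuations in any way that makes $p$ true in that state.

The first bound is the classical combination lock [14]. It is the benchmark for the main theorem.

**Proposition 2.** *A protocol that is behaviourally correct on all reciprocal domains costs at least $k^{N-2}-1$ on one of them. This holds even if the agents share their traces after every step.*

*Proof.* For $x=x(1)\cdots x(N-2)\in A^{N-2}$, take states $0,\dots,N-2$ and a sink, with initial state $0$. In state $e<N-2$, the action $x(e+1)$ leads to $e+1$ and all other actions lead to the sink. State $N-2$ is absorbing, and all agents see $p$ there. Every agent influences every other.

Consider the run in which nothing is ever observed. Its first $t$ steps contain at most $t$ stretches between restarts, and each stretch begins with at most one word $x$. If $t<k^{N-2}-1$, two words are left untried. Their domains produce the same traces but have different behaviours. ∎

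When influence goes only one way, the lack of a channel is much more expensive.

**Theorem 2.** *Let $q=k/|A_m|\ge4$. A protocol that is behaviourally correct on all domains has worst-case cost at least*
$$\binom{q-1}{2}^{N-3}.$$
*If $|A_m|=2$, this equals $((k-2)(k-4)/8)^{N-3}$.*

*Proof.* Put $n=N-3$. Agents $1,\dots,m-1$ observe nothing, and we call their $q$ joint actions *letters*. The actions of agent $m$ have no effect. The states are the *levels* $0,\dots,n+1$ and a sink. The initial state is level $1$, and agent $m$ sees $p$ at level $0$.

One letter $r$ sends every state to level $1$. A *combination* assigns to each level $e\in\{1,\dots,n\}$ two distinct letters $x_e,y_e$ other than $r$. At level $e$, the letter $x_e$ moves up and $y_e$ moves down. Each combination gives two domains. In $\mathcal D^+$, every letter other than $r$ moves from level $n+1$ to level $n$. In $\mathcal D^-$, these letters move from level $n+1$ to the sink. All remaining transitions lead to the sink.

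The word $r\,x_1\cdots x_n\,x_1\,y_n\cdots y_1$ ends at level $0$ in $\mathcal D^+$ and at the sink in $\mathcal D^-$. So agent $m$ must distinguish these domains.

The first $m-1$ agents play the same sequence of letters in all our domains. Cut its first $t$ letters at restarts and at occurrences of $r$. This gives at most $t$ nonempty segments, each started at level $1$. Within a segment, the runs in $\mathcal D^+$ and $\mathcal D^-$ agree until they leave level $n+1$, after which the second stays in the sink. So agent $m$ can distinguish them only if, in some segment, the run in $\mathcal D^+$ reaches level $n+1$ and later level $0$. Say that such a segment *opens* the combination.

*Claim.* A segment opens at most $2^n$ combinations.

*Proof of Claim.* Suppose that we are told, for each level $1,\dots,n$, the direction in which an opening run first leaves it. We can then reconstruct the run up to level $0$ from the segment. On the first visit to a level, the direction is given. On a later visit, the run moves in the same direction if the letter is the same as on the first visit. Otherwise it moves in the opposite direction, since it avoids the sink. At level $n+1$ it moves down. An opening run leaves each of the levels $1,\dots,n$ in both directions, so it determines all the letters $x_e$ and $y_e$. This proves the claim.

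All $((q-1)(q-2))^n$ combinations must be opened. Hence $2^nt\ge((q-1)(q-2))^n$. ∎

**Example 2.** For four agents with two actions each, $k=16$ and Theorem 2 gives $21^{N-3}$ steps. We show next that $16^N\mathrm{poly}(N)$ steps suffice on every reciprocal domain, however well its lines of influence are hidden.

## 6 Learning as fast as with a channel

We need covering repertoires that shrink by a factor of $k$ each time the depth of the sweep grows by one.

### 6.1 Canonical words

Put $W=2\kappa N^2$. A *weighting* $w$ assigns an integer in $\{1,\dots,W\}$ to each triple $(i,t,a)$ with $1\le t<N$ and $a\in A_i$. For a word $x=x(1)\cdots x(L)$ over $A_i$ with $L<N$, put $w_i(x)=\sum_tw(i,t,x(t))$. The *key* of a joint word $u$ of length less than $N$ is
$$\mathrm{key}(u)=\Big(|u|,\ \sum_iw_i(u_i)\Big).$$
Keys are ordered lexicographically.

**Definition 6.** A weighting *isolates* $\mathcal D$ if, for every state $s$, the words leading from $s_0$ to $s$ include exactly one of least key. That word is the *canonical word* of $s$.

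**Lemma 5.** *There is a list of $R=(kN+1)\log_2N+1$ weightings, depending only on $P$ and the action sets, such that every domain is isolated by one of them.*

*Proof.* We use the isolation lemma [15]. If the elements of an $n$-element set receive independent uniform weights from $\{1,\dots,W\}$, then any fixed nonempty family of subsets has a unique member of least total weight with probability at least $1-n/W$.

Identify a joint word with its set of triples $(i,t,a)$. There are fewer than $\kappa N$ triples. Apply the isolation lemma to the shortest words reaching each state. By a union bound, a random weighting isolates a given domain with probability at least $1/2$.

Isolation depends only on the transition system, and up to renaming of states there are at most $N^{kN+1}$ of these. The expected number missed by $R$ independent weightings is at most $N^{kN+1}2^{-R}<1$. ∎

We fix such a list as part of the protocol. It can be found by exhaustive search.

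**Lemma 6.** *Let $w$ isolate $\mathcal D$, and let $Q$ be any set of at least $\ell+1$ canonical words. Then every canonical word has the form $xy$, where $x$ is a prefix of a word in $Q$ and $|y|\le N-\ell-1$.*

*Proof.* Prefixes of canonical words are canonical. Indeed, suppose that $xy$ is canonical and that $x'\ne x$ is the canonical word of $s_0\cdot x$. Then $x'$ is shorter than $x$, or equally long and lighter. In both cases $x'y$ reaches the same state as $xy$ with a smaller key, a contradiction.

Given a canonical word $u$, let $x$ be its longest prefix that is a prefix of a word in $Q$, and write $u=xy$. The $|y|$ longer prefixes of $u$ are canonical and lie outside $Q$. There are at most $N$ canonical words, so $|y|\le N-|Q|$. ∎

The same word $u$ decomposes in this way for *every* choice of $Q$. Agents can therefore rely on different sets $Q$ and still take part in playing $u$.

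### 6.2 A repertoire with public keys

Fix $w$ and $\ell$, and put $d=N-\ell-1$. Suppose that each agent $i$ privately holds a nonempty set $B_i$ of at most $N$ words over $A_i$. Its *candidates of length $L$* are the words in $A_i^L$ whose first $\max(0,L-d)$ letters form a prefix of a word in $B_i$. There are at most $N|A_i|^d$ of them, and the agent numbers them lexicographically.

The slots are all tuples
$$\sigma=\big(L,(c_i,z_i)_{i\le m}\big),\qquad 0\le L<N,\quad 1\le c_i\le N|A_i|^d,\quad z_i\in\{w_i(x):x\in A_i^L\}.$$
This set does not depend on the $B_i$. In slot $\sigma$, agent $i$ plays its $c_i$-th candidate of length $L$, provided that this candidate exists and has weight $z_i$. Otherwise it plays the first word in $A_i^L$ of weight $z_i$.

Whatever the private sets are, we have
$$\mathrm{key}(u_\sigma)=\Big(L,\sum_iz_i\Big).\tag{1}$$
So every agent can compare the keys of joint words without knowing the words. Each $z_i$ has at most $NW$ possible values, and therefore a sweep of depth $\ell$ has at most
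$$N(N^2W)^mk^d\cdot k^{\ell+1}=N(N^2W)^m\,k^N\tag{2}$$
episodes.

### 6.3 Checking a conjecture

The agents do not know whether $w$ isolates the domain, or whether the domain is reciprocal. They protect themselves by a simple form of the test of Vasilevskii [20] and Chow [8].

**Lemma 7.** *Let $H$ be a minimal machine with at most $N$ states. There is a set of at most $2N^2k^N$ words of length less than $2N$, computable from $H$, such that any machine with at most $N$ states that agrees with $H$ on these words agrees with it on all words.*

*Proof.* Let $V$ contain $\varepsilon$ and, for each pair of distinct states of $H$, a separating word of length less than $N$. Use the set $A^{\le N}V$.

Suppose that $K$ agrees with $H$ on this set. Each reachable state $q$ of $K$ is reached by some $u$ with $|u|<N$. Exactly one state $\phi(q)$ of $H$ responds to $V$ as $q$ does, namely the state reached by $u$. Agreement on $uaV$ gives $\phi(q\cdot a)=\phi(q)\cdot a$. The map $\phi$ also preserves the initial state and outputs. ∎

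### 6.4 The protocol

Algorithm 1 gives the rule of agent $i$. One pass through steps (a)–(f) is called a *stage*. Every step takes a publicly fixed time, and ties are broken in a fixed public order.

> **Algorithm 1: TeamLearner**
>
> 1. For each weighting $w$ in the list, set $B_i:=\{\varepsilon\}$, and then for $\ell=0,\dots,N-1$ do the following.
>
>    (a) Form the repertoire of Section 6.2 and make a sweep of depth $\ell$. Use this repertoire for both exchanges of the stage.
>
>    (b) If settled, take $M_i$ as the report. Otherwise take a *hint* as the report. The hint contains, for each long row, one slot of least key among the slots with that row.
>
>    (c) Exchange the reports.
>
>    (d) Reserve $2N^2k^N$ episodes. If holding machines from all $m$ agents, let $H$ be the minimal machine equivalent to their product. If $H$ has at most $N$ states, play the own components of its test words from Lemma 7. The *verdict* is positive if these words were played and the own observations matched $H$. In all other cases it is negative. Play defaults in unused episodes.
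>
>    (e) Exchange the verdicts. If holding $m$ positive verdicts, output the whole team as the cone, together with $M_1,\dots,M_m$, unless an output has already been made.
>
>    (f) If holding a hint, possibly one's own, take the first such hint $\Gamma$ and set $B_i:=\{u_{\sigma,i}:\sigma\in\Gamma\}$.
>
> 2. Run the protocol of Theorem 1, and use its output if none has been made.

In step (f), the author of a hint need not know what the recipient played in those slots. It names the slots, and the recipient looks up its own part.

**Theorem 3.** *TeamLearner is behaviourally correct on every domain. On every reciprocal domain all agents output during part 1, which takes at most $k^N(\kappa N)^{O(m)}$ steps.*

*Proof.* We first show that early outputs are always right.

*Claim 1.* On any domain, an output made in part 1 is correct.

*Proof of Claim 1.* Lemma 3 does not require covering, so all received reports and verdicts are authentic. If $i$ outputs, every agent has given a positive verdict in that stage. Hence all agents held the same $m$ machines and formed the same $H$. Its test words were therefore really played, and the joint observations agreed with $H$. By Lemma 7, $H$ computes the joint behaviour, so each $M_l$ computes $\beta_l$. Finally, $i$ received a verdict from everyone, and hearing implies influence. So $I(i)$ is the whole team. This proves the claim.

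Together with Theorem 1, Claim 1 gives behavioural correctness on every domain.

Now let $\mathcal D$ be reciprocal, and consider the stages for a weighting $w$ that isolates it. Call stage $\ell$ *prepared* if, at its start, each $B_i$ is the set of $i$-components of some set $Q_i$ of at least $\ell+1$ canonical words. The sets $Q_i$ may differ from agent to agent. Stage $0$ is prepared, with $Q_i=\{\varepsilon\}$.

*Claim 2.* In a prepared stage, every canonical word is $u_\sigma$ for some slot. In particular, the repertoire is covering.

*Proof of Claim 2.* Let $u$ be canonical, of length $L$. For each agent $i$, apply Lemma 6 to $Q_i$. It shows that the first $\max(0,L-d)$ letters of $u_i$ form a prefix of a word in $B_i$. So $u_i$ is a candidate, say number $c_i$. In the slot $(L,(c_i,w_i(u_i))_{i\le m})$, every agent plays its component of $u$. This proves the claim.

*Claim 3.* In a prepared stage $\ell$, the joint words of the slots in any hint are distinct and canonical, and there are at least $\ell+2$ of them.

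*Proof of Claim 3.* By Claim 2 and Lemma 4(b), the author of the hint has at least $\ell+2$ long rows. Slots with different rows reach different states, so their words are distinct.

Let $\sigma$ belong to the hint, and let $u$ be the canonical word of $s_\sigma$. By Claim 2, $u=u_\tau$ for some slot $\tau$. This slot has the same long row as $\sigma$, because it reaches the same state. By (1), the author compared the true keys, so $\mathrm{key}(u_\sigma)\le\mathrm{key}(u)$. But $u$ is the unique word of least key reaching $s_\sigma$. Hence $u_\sigma=u$. This proves the claim.

*Claim 4.* If stage $\ell$ is prepared, then either all agents have output by its end, or $\ell\le N-2$ and stage $\ell+1$ is prepared.

*Proof of Claim 4.* Suppose first that all agents are settled. By Lemma 4(a), their machines are correct and every influence is heard. Since the influence graph is strongly connected, everyone receives all the machines. Then $H$ computes the joint behaviour and has at most $N$ states. All verdicts are positive and reach everyone, so everyone outputs.

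Suppose instead that some agent is not settled. Its hint shows that $\ell+2\le N$. For any agent $i$, take a shortest influence path from the set of unsettled agents to $i$, possibly of length zero. Every agent on the path after the first is settled, and so hears its predecessor by Lemma 4(a). Thus $i$ holds a hint after step (c). By Claim 3, whichever hint it uses in step (f), its new set $B_i$ has the form required for stage $\ell+1$. This proves the claim.

By Claim 4, all agents output during the stages for $w$.

It remains to count steps. There are $RN$ stages. A machine takes $O(kN\log N)$ bits and a hint takes $O(N\log|\Sigma|)$ bits, so reports have length $(kN)^{O(1)}$. By Lemma 3, a stage consists of $(kN)^{O(1)}$ sweeps and one check. Using (2), $W=2\kappa N^2$ and $k\le\kappa^m$, part 1 takes $k^N(\kappa N)^{O(m)}$ steps. ∎

**Corollary 1.** *The joint behaviour of a domain can become common knowledge under some protocol iff the domain is reciprocal. For a fixed number of agents, TeamLearner achieves this on all reciprocal domains within $k^N\mathrm{poly}(k,N)$ steps. This worst-case bound is optimal up to the polynomial factor, even among protocols with free communication.*

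*Proof.* Let $\mathcal D$ be reciprocal and let $t$ be the end of part 1. If $\mathcal D\sim_i^t\mathcal D'$, agent $i$ has made the same output in both domains. By Claim 1, $\mathcal D'$ has the same joint behaviour as $\mathcal D$, and so is reciprocal too. The argument can be repeated along any chain of the relations $\sim_i^t$, which gives common knowledge.

If $\mathcal D$ is not reciprocal, some cone omits an agent, and Proposition 1 applies. Optimality is Proposition 2. ∎

## 7 Learning without restarts

A domain is *recurrent* if every state can be reached from every other. It is *reversible* if every joint action permutes the states. Reversible domains are recurrent. By Lemma 2(a), the influence graph of a recurrent domain does not depend on its initial state.

**Theorem 4.** *There are a protocol without restarts and a time $t_0$ such that, on every recurrent domain, each agent outputs its cone and the behaviours of its members from the state occupied at time $t_0$. The protocol takes $k^{2N}(kN)^{O(1)}$ steps. For the class of reversible domains there is such a protocol taking $(kN)^{O(1)}$ steps.*

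*Proof.* Consider the machines with at most $N$ states and outputs in $\Omega$, allowing unreachable states. For the last assertion, consider only those in which every input permutes the states.

*Claim.* There is a word $\gamma$ such that any two of these machines either produce different output sequences along $\gamma$ or end in equivalent states. Its length is $k^{2N}(kN)^{O(1)}$ in general, and $(kN)^{O(1)}$ in the reversible case.

*Proof of Claim.* Up to renaming, there are $2^{O(kN\log N)}$ pairs of machines. Build $\gamma$ from independent, uniformly random blocks. If a pair ends in inequivalent states, its states were inequivalent at the start of every block.

Apply Lemma 1 to the disjoint union of the two machines. It shows that a block of length $2N$ separates inequivalent states with probability at least $k^{-2N}$. By a union bound, $O(k^{2N}\cdot kN\log N)$ blocks suffice.

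In the reversible case, the pair of states performs a random walk on a strongly connected Eulerian graph with at most $N^2$ vertices and $E\le kN^2$ edges. Each edge has mean recurrence time $E$. So the expected time from the head of an edge to its tail is at most $E$, and every vertex is hit in expected time at most $kN^4$. If the states are inequivalent, some vertex has unequal outputs. A block of length $2kN^4$ then separates them with probability at least $1/2$, and $O(kN\log N)$ blocks suffice. This proves the claim.

The team begins by playing $\gamma$, and we put $t_0=|\gamma|$. Each agent picks a machine consistent with its observations and runs it along $\gamma$. By the claim, it now has a correct model of its own behaviour from the current state. By recurrence, it also knows who influences it.

To let $j$ send a bit, the team plays $\gamma$ again, except that for the bit $1$ agent $j$ plays defaults throughout. Suppose that $j\to i$. Apply the claim to the domain as seen by $i$, and to the same machine with transitions $T(s,a^j)$ in place of $T(s,a)$. Start both in the current state. The second machine is reversible if the first is.

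The two machines cannot end in equivalent states. The second ignores $j$, whereas the first can always reach the state $s$ of Lemma 2(a). So the two bits produce different traces for $i$. The agent can predict both, decode the bit, and update its model. If $j$ does not influence $i$, both words lead to states that are equivalent for $i$, and it can update its model without knowing the bit.

Using these signals, the agents exchange their models from time $t_0$ as in Lemma 3. This takes $(kN)^{O(1)}$ bits. ∎

Up to the initial state, no protocol learns more. Suppose that $\mathcal D$ started at $s$ is $\approx_i$-equivalent to $\mathcal D'$ started at $s'$, and choose $u$ with $s\cdot u=s_0$. Then $\mathcal D$ started at $s_0$ is $\approx_i$-equivalent to $\mathcal D'$ started at $s'\cdot u$, and Proposition 1 applies.

The lower bound of Theorem 2 also applies to the task of Theorem 4 on recurrent domains. Its domains are recurrent, and the word separating $\mathcal D^+$ from $\mathcal D^-$ works from every state.

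## 8 Related work

We use the domains and the learning goal of Bolander, Gierasimczuk and Occhipinti Liberman [6], which continue the work in [5]. Their learner for implicit knowledge is a single agent supplied with all traces of $N^2$ actions. Amir and Chang [2] also give exact single-agent learners under partial observability. In multi-agent epistemic logic, Baltag and Smets [4] study actions that give agents access to one another's information, and Mocanu, Belle and Juba [13] study PAC learning for reasoning about beliefs. In our setting, the means of access must itself be discovered.

Several of our tools come from the theory of experiments on automata. State refinement, combination locks and the identification of strongly connected machines go back to Moore [14]. The bound $k^N\mathrm{poly}(k,N)$ for a single experimenter is classical. So is the idea that each known state saves one guessed letter [20, 8], which underlies Lemma 6. Our tables are those of Angluin [3], with slots in place of known words. Rivest and Schapire [17] learn without resets and treat permutation automata efficiently. The word $\gamma$ is obtained by the method used for universal traversal sequences [1]. Distributed testing [10] considers testers at separate ports, typically with a known specification and without a global clock.

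Our influence relation is a synchronous form of the interference of Goguen and Meseguer [9]. Signalling through the controlled system along such a graph is familiar in decentralised control of known linear systems [11]. The closest result in spirit is that of Boursier and Perchet [7]. They show that players of a multi-armed bandit can approach centralised performance by signalling through collisions. There the signalling mechanism is known from the start. Communication through actions has also been studied in robotics and reinforcement learning [12, 19].

The isolation lemma is due to Mulmuley, Vazirani and Vazirani [15], and Reinhardt and Allender [16] use it to make shortest paths unique. Here it supplies focal points in the sense of Schelling [18]. We rely on the weights being both small and additive over agents, so that each agent's share can be written into the public name of an experiment. We know of no earlier result that matches the centralised cost of identifying an unknown finite-state system without a channel, or that separates reciprocal from one-way influence as Theorems 2 and 3 do.

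## 9 Final remarks and future work

**Worst-case and restricted classes.** Corollary 1 compares worst cases over all reciprocal domains. A channel can still help greatly on a subclass. Let agent 2 operate a lock of length $N-3$, followed by one step that requires a particular action of agent 1. Let agent 1 observe every state, while agent 2 sees only whether the lock is open. With a channel, the pair can explore each transition in turn, in at most $kN$ episodes. Without one, the argument of Proposition 2 gives a cost of at least $|A_2|^{N-3}-1$.

**Situated teams.** Theorem 3 needs restarts, because a slot must reach the same state each time it is played. We have not determined whether reciprocal, recurrent domains can be learned in $k^N\mathrm{poly}(k,N)$ steps without them.

**Computation.** Our bounds count steps of interaction. The list of weightings and the word $\gamma$ are shown to exist by counting, and the agents of Theorem 4 search exhaustively for a consistent machine. Efficient explicit constructions remain to be found.

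**Cooperation and synchrony.** All agents follow the protocol and share a clock. Without these assumptions, a change in a repeated experiment need no longer be a message. What can be learned about agents who act asynchronously, or who try to mislead, remains open.
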